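# APPROACHING THE PRICE OF STABILITY: ADVERTISING WITH REMINDERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fair cost-sharing game with $n$ players, the worst equilibrium can cost $n$ times the optimum, while the best costs at most $H_n\approx\ln n$ times the optimum. Balcan, Blum, and Mansour showed that an advertising campaign, followed temporarily by a random $\alpha$ fraction of the players, leads to an equilibrium whose expected cost is within a factor $O((\log n)/\alpha)$ of optimal. We show that a few brief reminders turn this product into a sum. By repeating the same advice to the same receptive players $O(\log n)$ times, a planner achieves the factor $H_n+3/\alpha$. For constant $\alpha$, this is within an additive constant of the worst-case price of stability. More generally, for $\alpha\ge n^{-1+\delta}$ with $\delta>0$ fixed, the best factor achievable with at most $K$ campaigns is $\Theta(\log n+1/\alpha+(\log n)/(\alpha K))$. The lower bound holds for every choice of advice, so the improvement is impossible without repetition. We prove the same tradeoff for learn-then-decide dynamics and extend the advertising upper bound to concave costs with polynomial delays.

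**Key words.** cost-sharing games, best-response dynamics, public service advertising, price of stability

**AMS subject classifications.** 68Q25, 91A06, 91A26, 91A43

## 1. Introduction.

When selfish players share the cost of a network, much depends on which equilibrium they settle on. In fair cost-sharing games the *price of anarchy*, which compares the worst equilibrium with the optimum, is $n$. The *price of stability*, which makes the same comparison for the best equilibrium, is only $H_n=1+1/2+\cdots+1/n$ [1]. A planner who knows a cheap network would therefore like to move the players out of a bad equilibrium, even if it cannot compel them.

Balcan, Blum, and Mansour [4] proposed doing this by advertising. The planner announces a solution, and each player is *receptive* with probability $\alpha$. Receptive players follow the announcement while the others adapt. The campaign then ends, and selfish play takes over. The main cost-sharing theorem of that paper [4, Theorem 3] bounds the expected cost of the resulting equilibrium by $O((\log n)/\alpha)\cdot\mathbf{OPT}$. Each factor is needed by itself: a game may have no equilibrium much cheaper than $H_n\cdot\mathbf{OPT}$, and an $\alpha$ fraction cannot draw the others off a shared link costing a small multiple of $\mathbf{OPT}/\alpha$. In this work we ask whether the two losses have to multiply.

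The answer depends on how often the planner may speak. A campaign can leave the players in a state of low cost but high *potential*, and the selfish moves that follow can convert this potential into cost. We show that no choice of advertisement prevents this. However, the conversion uses the potential up. A short reminder lowers the potential by the entire current cost, less an overhead of $(H_n+O(1/\alpha))\mathbf{OPT}$. Expensive equilibria therefore cannot keep recurring.

### 1.1. Our results.

We add *reminders* to the model of [4]. In a reminder the same receptive players return to the same advertised paths, and every other player gets one chance to respond. The planner needs no knowledge of the state or of who is receptive. It stops after a random number of campaigns, at most $K$ including the first.

Our main result (Theorem 5) is that advertising an optimal solution leads to an equilibrium of expected cost at most

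$$\left(H_n+\frac2\alpha+\frac{H_n}{\alpha K}\right)\mathbf{OPT}.\tag{1.1}$$

For $K=1$, the model and the order of this bound are those of [4]. For $K=\lceil H_n\rceil$, the factor is at most $H_n+3/\alpha$. Thus a receptive fraction of $1/\log n$ suffices for a factor $O(\log n)$, where the earlier guarantee was $O(\log^2n)$. Any fraction $\omega(1/\log n)$ gives $(1+o(1))H_n$, whose leading constant is optimal. Bounds of the same form hold for concave costs with polynomial delays (Theorem 6), for random best-response dynamics (Theorem 7), and for players who learn and then decide (Theorem 9).

We then show that (1.1) is tight up to a constant for every $K$ when $\alpha\ge n^{-1+\delta}$ (Theorem 10). This holds even if the planner observes everything and changes its advice between campaigns. The case $K=1$ shows that the order of the bound in [4, Theorem 3] cannot be improved in its original model. In general, $\Theta(\min\{\log n,1/\alpha\})$ campaigns are necessary and sufficient to reach the best possible order, $\log n+1/\alpha$.

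### 1.2. Related work.

*Advertising and learning.* The closest work is [4], whose models we build on. Besides the theorem above, it proves $O((\log n)/\alpha)$ bounds for concave costs, for linear delays, and for random best responses. For learn-then-decide dynamics with constant $\alpha$, it proves a factor $O(\log n\log(nm))$ in networks with $m$ edges. We take from [4] the observation that receptive players give everyone else a cheap alternative. Balcan et al. [5] analyze these models in covering and packing games. Alternating advertising with silence is known in marketing as pulsing [12]. To our knowledge, its effect on equilibrium quality in cost-sharing games has not been analyzed.

*Control, subsidies, and coalitions.* Fanelli, Flammini, and Moscardelli [10] study network design when a fraction of the players is permanently controlled, and Buchbinder et al. [6] use subsidies. Our advertising process ends at an equilibrium of the unmodified game, with no player controlled. Epstein, Feldman, and Mansour [9] show that strong equilibria, when they exist, cost at most $H_n\cdot\mathbf{OPT}$. Lemma 3 is the harmonic sum underlying their result; see also [3].

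*Best-response dynamics.* Summing potential drops along a trajectory is a standard technique [2, 14]. So is accounting for the costs that players pay at the moment they move during a round [11]. The new step in our upper bound is Lemma 4, which charges the whole cost *before* a reminder to the potential lost during it. Chawla et al. [7] show that the timing of arrivals, departures, and moves matters in undirected broadcast games. Our lower bound uses the harmonic example of [1] as a component.

### 1.3. Organization.

Section 2 fixes notation. Section 3 introduces reminders and proves the main bound and its extensions. Section 4 treats learning players, and section 5 proves the lower bound for both models. Section 6 concludes. Elementary estimates appear in Appendix A.

## 2. Preliminaries.

A *fair cost-sharing game* has $n\ge2$ players and a directed or undirected graph with edge costs $c_e\ge0$. Each player chooses a path joining its source to its sink. A *state* $s$ lists these paths, and the *load* $x_e$ is the number of them containing $e$. Player $i$ pays $\mathtt{cost}_i(s)$, the sum of $c_e/x_e$ over its path. The social cost $\mathtt{cost}(s)=\sum_i\mathtt{cost}_i(s)$ is the total cost of the edges in use, and $\mathbf{OPT}$ is its minimum.

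A *best response* is a cheapest path for a player, given the paths of the others. A player asked to best respond stays put if it already uses one. An *equilibrium* is a state in which everyone uses a best response.

Let $\Phi(s)=\sum_ec_eH_{x_e}$, with $H_0=0$.

**Lemma 1** ([13, 1]). *When one player changes its path, $\Phi$ changes by exactly the change in that player's cost. Moreover, $\mathtt{cost}(s)\le\Phi(s)\le H_n\mathtt{cost}(s)$ for every state $s$.*

The advertised state $s^{ad}$ may be any solution. We write $P_i^{ad}$ for its paths, $n_e$ for its loads, and $F>0$ for its cost.

## 3. The advertisement model with reminders.

The model is given in Figure 1. A *pause* is any finite sequence of unilateral moves, none of which increases the mover's cost. The main example is best-response dynamics, in adversarial order, run until equilibrium. With such pauses and $K=1$ we recover the advertising model of [4].

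> Play starts in an arbitrary state $s^{ini}$. Each player joins the receptive set $R$ independently with probability $\alpha$. This set is drawn only once.
>
> 1. *First campaign.* Each $i\in R$ takes $P_i^{ad}$. The others settle on an adversarially chosen equilibrium among themselves, with $R$ held fixed. A pause follows and ends in a state $s^1$.
> 2. *Reminders.* For $k=2,\dots,K$, each $i\in R$ returns to $P_i^{ad}$. Every other player then best responds once, in an adversarial order. A pause follows and ends in a state $s^k$.
>
> The planner privately draws $\kappa$ uniformly from $\{1,\dots,K\}$ and stops at $s^\kappa$.

**Fig. 1.** *Advertising with reminders.*

The adversary may know $K$, $R$, and the history, but not $\kappa$. Thus $\mathbf E[\mathtt{cost}(s^\kappa)]$ is the average of the $K$ expectations $\mathbf E[\mathtt{cost}(s^k)]$. If the nonreceptive players keep responding after their first round, we count the extra moves as part of the pause.

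### 3.1. Cost-sharing games.

We begin with two simple lemmas. Let $r_e$ be the number of receptive players whose advertised path contains $e$. For $i\notin R$ define

$$y_i=\sum_{e\in P_i^{ad}}\frac{c_e}{r_e+1},\qquad Y=\sum_{i\notin R}y_i=\sum_ec_e\frac{n_e-r_e}{r_e+1}.$$

The first lemma is the estimate of [4], with its constant made explicit.

**Lemma 2.** *While all receptive players use their advertised paths, they pay at most $F$ in total, and a best response of $i\notin R$ costs at most $y_i$. Furthermore, $\mathbf E[F+Y]\le F/\alpha$.*

*Proof.* The receptive players pay only for edges of $s^{ad}$. Player $i\notin R$ can take $P_i^{ad}$ at cost at most $y_i$. Finally, $r_e$ has distribution $Bi(n_e,\alpha)$, so Lemma 16(a) gives $\mathbf E[Y]\le(1/\alpha-1)F$. ∎

**Lemma 3.** *Suppose that some players take their advertised paths one at a time and remain there, while the other players move arbitrarily. Their costs immediately after taking these paths sum to at most $\Phi(s^{ad})$.*

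*Proof.* Among these players, the $j$th whose advertised path contains $e$ pays at most $c_e/j$ for it, and $j\le n_e$. ∎

We now show that a reminder issued in an expensive state causes a large drop in potential. The difficulty is that a player's cost may fall before its turn, because others join its edges. Those who join must pay for the edges, however, and Lemma 2 limits what they pay.

**Lemma 4.** *If a reminder takes an arbitrary state $s$ to a state $s'$, then*

$$\mathtt{cost}(s)\le\Phi(s)-\Phi(s')+\Phi(s^{ad})+F+2Y.$$

*Proof.* Let the receptive players move one at a time, so that every player has exactly one turn. Let $\ell_i$ and $u_i$ be the costs of player $i$ immediately before and after its turn. By Lemmas 1–3,

$$\sum_i\ell_i=\Phi(s)-\Phi(s')+\sum_iu_i\le\Phi(s)-\Phi(s')+\Phi(s^{ad})+Y.\tag{3.1}$$

Let $U_e$ be the set of players using $e$ in at least one of $s$ and $s'$. Whenever $U_e$ is nonempty, charge $c_e/|U_e|$ to each of its members. The charges total at least $\mathtt{cost}(s)$.

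The load of $e$ never exceeds $|U_e|$ during the reminder. Hence the charges to $i$ along its old path total at most $\ell_i$. Likewise, its charges along its new path total at most its cost at any moment after its turn. For $i\notin R$ we bound these by $u_i\le y_i$. For $i\in R$ we bound them by $\mathtt{cost}_i(s')$, and these costs sum to at most $F$. Therefore

$$\mathtt{cost}(s)\le\sum_i\ell_i+Y+F.$$

Substituting (3.1) proves the lemma. ∎

**Theorem 5.** *For fair cost-sharing games in the model of Figure 1, every set $R$ and every run satisfy*

$$\frac1K\sum_{k=1}^K\mathtt{cost}(s^k)\le\Phi(s^{ad})+F+2Y+\frac{H_n(F+Y)}K.\tag{3.2}$$

*Consequently,*

$$\mathbf E[\mathtt{cost}(s^\kappa)]\le\left(H_n+\frac2\alpha+\frac{H_n}{\alpha K}\right)F.$$

*Proof.* By Lemma 2, the first campaign ends at cost at most $F+Y$. Pauses do not increase the potential, so $\Phi(s^1)\le H_n(F+Y)$. For the same reason, Lemma 4 gives, for $k<K$,

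$$\mathtt{cost}(s^k)\le\Phi(s^k)-\Phi(s^{k+1})+\Phi(s^{ad})+F+2Y.$$

Add these inequalities to $\mathtt{cost}(s^K)\le\Phi(s^K)$. The potentials telescope, which yields (3.2). Now take expectations, using Lemma 2 and $\Phi(s^{ad})\le H_nF$. ∎

*Remarks.* A planner that observes $R$ and the social cost needs neither randomness nor secrecy: it can stop at the first $s^k$ whose cost is at most the right side of (3.2). Also, if every advertised load is at most $r$, then $\Phi(s^{ad})\le H_rF$. Taking $K=\lceil H_n\rceil$ then gives the factor $H_r+3/\alpha$, which is independent of $n$.

We will reuse the telescoping step in the following form. Suppose that $\gamma>0$, that $\gamma\,\mathtt{cost}(s)\le\Phi(s)$ in every state, and that for some $D\ge0$ and all $k<K$,

$$\gamma\,\mathbf E[\mathtt{cost}(s^k)]\le\mathbf E[\Phi(s^k)-\Phi(s^{k+1})]+D.\tag{3.3}$$

Then

$$\mathbf E[\mathtt{cost}(s^\kappa)]\le\frac1\gamma\left(D+\frac{\mathbf E[\Phi(s^1)]}K\right).\tag{3.4}$$

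#### 3.1.1. Extensions.

Suppose now that each of the $x$ users of $e$ pays $c_e(x)/x+d_e(x)$. Here $c_e$ is nondecreasing and concave with $c_e(0)=0$, and the delay $d_e$ is a polynomial of degree at most $p$ with nonnegative coefficients. The social cost is again the sum of the players' costs. This class contains both extensions studied in [4, Theorems 5 and 7].

**Theorem 6.** *For concave costs with polynomial delays, the model of Figure 1 gives*

$$\mathbf E[\mathtt{cost}(s^\kappa)]=O\left(\log n+\frac1\alpha+\frac{\log n}{\alpha K}\right)F,$$

*where the implied constant depends only on $p$.*

*Proof.* The exact potential is now $\Phi(s)=\sum_e\sum_{j=1}^{x_e}(c_e(j)/j+d_e(j))$. Since $c_e(j)/j$ is nonincreasing and $\sum_{j=1}^xd_e(j)\ge xd_e(x)/(p+1)$, we have

$$\mathtt{cost}(s)/(p+1)\le\Phi(s)\le H_n\mathtt{cost}(s).$$

Define $y_i$ and $Y$ with $c_e(n_e)$ in place of $c_e$. Lemma 2 remains valid for the shared part of the costs, because $r_e+1\le n_e$ along the advertised path of a nonreceptive player. Lemma 3 remains valid for this part with the bound $H_nF$.

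Put $\beta=2^{-p-1}/(p+1)$, and let $\Lambda$ be the constant of Lemma 17 for $\epsilon=\beta/4$. Let $s$ be the state at the end of the first campaign. Comparing each player's path with its advertised path gives

$$\mathtt{cost}(s)\le F+Y+\sum_en_ed_e(x_e+1)\le F+Y+\Lambda F+\frac\beta4\mathtt{cost}(s).$$

Hence $\mathbf E[\Phi(s^1)]=O(H_nF/\alpha)$.

Next consider a reminder from any $s$ to $s'$, with $\ell_i,u_i,U_e$ as in Lemma 4. Put $m_e=|U_e|$ and

$$Q=\sum_e\big(c_e(m_e)+m_ed_e(m_e)\big)\ge\mathtt{cost}(s).$$

The same comparison with advertised paths gives

$$\sum_iu_i\le H_nF+Y+\sum_en_ed_e(m_e+1)\le(H_n+\Lambda)F+Y+\frac\beta4Q.$$

We claim that $\sum_i(\ell_i+u_i)\ge\beta Q$. Each member of $U_e$ contributes a share of at least $c_e(m_e)/m_e$ on $e$. Also, $e$ has some load $x\ge m_e/2$ in $s$ or in $s'$. In the first case, its old users see loads at least $x,x-1,\dots,1$ before their turns. In the second, its new users see loads at least $1,\dots,x$ after their turns. Either way, the delays contribute at least $xd_e(x)/(p+1)\ge\beta m_ed_e(m_e)$, which proves the claim.

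Since $\sum_i(\ell_i+u_i)=\Phi(s)-\Phi(s')+2\sum_iu_i$, it follows that

$$\frac\beta2\mathtt{cost}(s)\le\frac\beta2Q\le\Phi(s)-\Phi(s')+2(H_n+\Lambda)F+2Y.$$

Apply (3.4) with $\gamma=\beta/2$. ∎

### 3.2. Random best responses.

We return to constant edge costs and consider the variation of [4, section 3.3.1]. In every campaign, including the first, the receptive players switch to their advertised paths. Then at each step a uniformly random nonreceptive player best responds.

Let $\rho=\mathtt{cost}(s^{ini})/F$. If $s^{ini}$ is an equilibrium, no player pays more than $F$, so $\rho\le n$.

**Theorem 7.** *Let $\lambda\ge1$ be an integer. If the first campaign has at least $nH_n\ln(\rho+1)$ random steps and each reminder has at least $\lambda n$, then*

$$\mathbf E[\mathtt{cost}(s^\kappa)]\le\frac1{1-\exp(-\lambda)}\left(H_n+\frac\lambda\alpha+\frac{2H_n}{\alpha K}\right)F.$$

*Proof.* Condition on $R$, and let $n'=n-|R|$. Write $s(t)$ for the state $t$ steps after the receptive players switch. If $n'>0$, Lemmas 1 and 2 give

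$$\mathbf E[\Phi(s(t+1))-\Phi(s(t))]\le\frac{F+Y-\mathbf E[\mathtt{cost}(s(t))]}{n'}.\tag{3.5}$$

In the first campaign, $\Phi(s(0))\le H_n(\rho+1)F$ by Lemma 3. Substituting $\mathtt{cost}\ge\Phi/H_n$ in (3.5) and iterating, we obtain

$$\mathbf E[\Phi(s(t))]\le\exp\left(-\frac t{nH_n}\right)H_n(\rho+1)F+H_n(F+Y).$$

Thus $\mathbf E[\Phi(s^1)]\le H_n(2F+Y)$.

Now let a reminder take $s$ to $s'$, and let $C$ be the total cost of the edges that have a nonreceptive user in $s$. Deleting the receptive players lowers the potential by at least $\mathtt{cost}(s)-C$. Inserting them on their advertised paths raises it by at most $H_nF$.

An edge counted in $C$ remains in use at least until a designated nonreceptive user is first chosen. Hence $\mathbf E[\mathtt{cost}(s(t))]\ge(1-1/n')^tC$. Sum (3.5) over $0\le t<\lambda n'$, and note that later steps cannot raise the potential. With $\gamma=1-\exp(-\lambda)$, this gives

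$$\begin{aligned}\mathbf E[\Phi(s')]&\le\Phi(s)-(\mathtt{cost}(s)-C)+H_nF+\lambda(F+Y)-\gamma C\\&\le\Phi(s)-\gamma\,\mathtt{cost}(s)+H_nF+\lambda(F+Y).\end{aligned}$$

This bound and the one on $\mathbf E[\Phi(s^1)]$ also hold if $n'=0$, since every campaign then ends in $s^{ad}$. Average over $R$ and apply (3.4). ∎

Taking $\lambda=\lceil\ln(2H_n)\rceil$ and $K=\lceil H_n\rceil$ gives the factor $H_n+O((\log\log n)/\alpha)$.

## 4. A learning-based model.

We next show that reminders also help when there is no fixed receptive set and each player experiments with the advice on its own.

### 4.1. The model.

The *learn-then-decide* model of [4] has two phases. At each step of the *exploration phase*, a uniformly random player moves. It follows the advertisement with probability at least $\alpha$ and otherwise best responds. We allow this probability to depend on the player and the history. In the *decision phase*, each player commits arbitrarily to one of the two rules and uses it at all its turns. For the upper bound, this phase may have any order of play and any finite length.

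A reminder is now a new exploration phase of $2n$ steps, after which the players decide afresh. Let $s^k$ be the state at the end of the $k$th decision phase, and choose $\kappa$ as before. During exploration, a *follower* is a player whose latest move in the current phase followed the advertisement.

### 4.2. Fair cost-sharing.

Early in an exploration phase there are few followers, so the advertised paths may be expensive. We therefore treat the first $n$ steps by a separate argument, whose bound does not depend on $\alpha$.

**Lemma 8.** *Let $s(t)$ be the state after $t$ steps of an exploration phase that starts at a fixed state $s(0)$. Then*

(a) $\mathbf E[\Phi(s(n))]\le\Phi(s(0))+(H_n+1)F$;

(b) *for $t\ge n$,* $\ \mathbf E[\Phi(s(t+1))-\Phi(s(t))]\le\big(5F/\alpha-\mathbf E[\mathtt{cost}(s(t))]\big)/n$.

*Proof.* (a) Let $f_e$ be the number of followers using $e$, and let $\Psi=\sum_ec_eH_{f_e}$. Initially $\Psi=0$, and always $\Psi\le H_nF$.

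When $i$ becomes a follower, $\Phi$ rises by at most $\sum_{e\in P_i^{ad}}c_e/(f_e+1)$, which is exactly the rise in $\Psi$. A follower who follows again changes nothing, and best responses do not raise $\Phi$. Thus $\Phi-\Psi$ can rise only when a follower $i$ best responds, and then by at most $\sum_{e\in P_i^{ad}}c_e/f_e$. These amounts sum to at most $F$ over all followers. The expected rise per step is therefore at most $F/n$, which proves (a).

(b) Let $Y_t$ be the sum, over all players $i$, of the cost that $i$ would pay after switching to $P_i^{ad}$ in $s(t)$. Under either rule, the mover ends up paying at most its term in this sum. By Lemma 1, it suffices to show that $\mathbf E[Y_t]\le5F/\alpha$.

Generate each choice using an independent uniform number in $[0,1]$, the player following if this number is at most its current probability. Call the step *forced* if the number is at most $\alpha$. Let $M$ be the set of players chosen in the first $t$ steps. Given the sequence of movers, the latest steps of the members of $M$ are forced independently, each with probability $\alpha$.

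Fix $i$ and $e\in P_i^{ad}$. Let $X$ count the members of $M$ among the other $n_e-1$ advertised users of $e$. Given its size, $M$ is a uniformly random set. By the two parts of Lemma 16, the expected share of $i$ on $e$ after switching is at most

$$\frac{c_e}\alpha\,\mathbf E\left[\frac1{X+1}\right]\le\frac{c_e}{\alpha n_e}\,\mathbf E\left[\frac{n+1}{|M|+1}\right].$$

A union bound over sets of size at most $n/4$ gives $\mathbf{Pr}[|M|\le n/4]\le2^n4^{-t}\le2^{-n}$. The last expectation is therefore at most $4+(n+1)2^{-n}\le5$. Summing over $i$ and $e$ finishes the proof. ∎

**Theorem 9.** *In the learn-then-decide model with reminders, suppose that the first exploration phase has a fixed length of at least $n+nH_n\ln(\rho+2)$. Then*

$$\mathbf E[\mathtt{cost}(s^\kappa)]\le\frac{16}3\left(2H_n+\frac6\alpha+\frac{7H_n}{\alpha K}\right)F.$$

*Proof.* By Lemma 3, a decision phase raises the potential by at most $H_nF$.

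In the first exploration phase, Lemma 8(a) gives $\mathbf E[\Phi(s(n))]\le H_n(\rho+2)F$. Iterating Lemma 8(b) with $\mathtt{cost}\ge\Phi/H_n$, we find that the phase ends with expected potential at most $H_nF+5H_nF/\alpha$. Hence $\mathbf E[\Phi(s^1)]\le7H_nF/\alpha$.

In a reminder, each edge used in $s(0)$ remains in use at least until a designated user first moves. Thus $\mathbf E[\mathtt{cost}(s(t))]\ge(1-1/n)^t\mathtt{cost}(s(0))$. Put $\theta=(1-1/n)^n\in[1/4,1/2]$. Applying Lemma 8(a), and then Lemma 8(b) for $n\le t<2n$, yields

$$\mathbf E[\Phi(s(2n))]\le\Phi(s(0))+(H_n+1+5/\alpha)F-(\theta-\theta^2)\mathtt{cost}(s(0)).$$

Since $\theta-\theta^2\ge3/16$, adding the decision phase gives (3.3) with $\gamma=3/16$ and $D=(2H_n+6/\alpha)F$. The theorem follows from (3.4). ∎

## 5. A matching lower bound.

For the lower bound we give the planner more power. It may choose a new advertisement for every campaign and decide when to stop, knowing the entire history. We treat two settings together.

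- *Advertising.* The planner also knows $R$. A campaign has any finite length, and the nonreceptive players best respond in any order. The receptive players are the followers of the campaign.
- *Learning.* A campaign is an exploration phase in which players follow with probability exactly $\alpha$. The total length of these phases is at most a fixed polynomial in $n$. Afterward, all players commit to best response.

In both settings, the pause after a campaign consists of best responses by uniformly random players until an equilibrium is reached. In particular, no adversarial scheduling is needed.

**Theorem 10.** *Fix $0<\delta<1$. For all sufficiently large $n$, all $\alpha\in[n^{-1+\delta},1]$, and all $K\ge1$, there are a directed single-sink fair cost-sharing game with $n$ players and an initial equilibrium with the following property. In either setting, for every planner using at most $K$ campaigns, with probability at least $0.9$ every pause ends at cost*

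$$\Omega\left(\log n+\frac1\alpha+\frac{\log n}{\alpha K}\right)\mathbf{OPT}.$$

*The implied constant depends only on $\delta$.*

For $K=1$, let the nonreceptive players respond until none wants to move. The resulting runs are permitted in the advertising model of [4], so Theorem 3 of that paper is tight whatever is advertised.

It suffices to give a game for each of the three terms. For the first, use the example of [1]: a common edge of cost $1+\epsilon$ and a private edge of cost $1/i$ for player $i$. If $x\ge1$ players use the common edge, one of them has index at least $x$ and prefers to leave. So the only equilibrium costs $H_n$.

For the second term we may assume $\alpha<1/6$. Take two parallel links of costs $1$ and $1/(6\alpha)$, with everyone initially on the expensive one. While at most $2\alpha n$ players use the cheap link, the expensive link is everyone's unique best response, because

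$$\frac1{6\alpha(1-2\alpha)n}<\frac1{3\alpha n}\le\frac1{2\alpha n+1}.$$

By Lemma 18 and a union bound, with probability $1-o(1)$ there are never more than $2\alpha n$ followers. Every pause then restores the initial state.

The rest of this section proves the third term.

### 5.1. The game.

Put

$$L=3K+3,\qquad b=\frac1{4000\alpha},\qquad q=\left\lfloor\frac n{5L+40}\right\rfloor,\qquad w=\frac b{4q}-\frac1{42q}.$$

We may assume $K\le\ln n$ and $L\le b$, since otherwise the third term is at most a constant times one of the first two. Then $b\ge6$, $\alpha\le1/24000$, and $w>0$. For large $n$ we also have $\alpha q\ge n^{\delta/2}$, and hence $b/q\le1/4000$.

A *facility* is an edge from a vertex of its own into the common sink. Every player has its own source. It reaches a permitted facility through an edge of its own, whose cost we call the *access cost*. Access costs are zero unless stated. A *private edge* goes directly from a source to the sink.

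There are $L$ stages. Stage $j$ has facilities $A_j$ and $C_j$ of cost $1$ and a facility $B_j$ of cost $b$. The players form the following groups, where $i$ denotes a player's index within its group.

| Group | Size | Home | Other options |
|---|---|---|---|
| Fuel of stage $j$ | $q$ | $B_j$ | $A_j$; a private edge of cost $\min\{3/4,\,b/(2i)\}$ |
| Relays of stage $j$ | $q$ | A private edge of cost $1/(41q+i-1)$ | $A_j$ |
| Ballast of stage $j\ge2$ | $3q$ | $B_j$ | $C_j$; $A_{j-1}$ with access cost $w$ |
| Clock (one group in all) | $40q$ | None | Any $A_h$, with access cost $(L-h)/q$ |

Any remaining players have a single free edge. Placing the fuel and relays of each stage $j$ on $A_j$, its ballast on $C_j$, and the clock on $A_L$ shows that $\mathbf{OPT}\le2L$.

The idea is as follows. The ballast keeps $B_j$ cheap. Once it leaves, the fuel scatters to its expensive private edges. The planner can repair this by drawing the fuel to $A_j$. But the clock and the relays then join it, which attracts the ballast of stage $j+1$ and causes the next collapse. The relays move only if nearly the whole clock is present. Since its followers cannot be in two places, a single campaign cannot push this process through many stages.

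**Lemma 11.** *Every equilibrium with no clock player on $A_L$ costs at least $(b/2)\ln(\alpha q)$.*

*Proof.* All clock players use the same facility. Otherwise, of two on different facilities, the one paying at least as much would gain by joining the other. Let this facility be $A_h$, where $h<L$.

A fuel player of stage $h$ pays less than $1/(40q)$ on $A_h$ and at least $b/(4q)$ elsewhere, so all of them use $A_h$. So do the relays of stage $h$: if $i$ were the least missing index, that relay could join at cost at most $1/(41q+i)$. The load of $A_h$ is therefore at least $42q$.

A ballast player on $B_{h+1}$ would pay at least $b/(4q)>w+1/(42q+1)$, so there is none. If $x\ge1$ fuel players used $B_{h+1}$, one would have index at least $x$ and a private edge of cost at most $b/(2x)<b/x$. Thus $B_{h+1}$ is empty.

Suppose that $r$ fuel players use $A_{h+1}$. If $1\le r<q$, some fuel player of index at most $r+1$ uses its private edge. It pays at least $\min\{3/4,3/(r+1)\}>1/(r+1)$ and would rather join them. If $r=q$, a clock player could move to $A_{h+1}$ and pay at most $(L-h-1)/q+1/(q+1)<(L-h)/q$. Hence $r=0$, and all the fuel of stage $h+1$ uses private edges. Their cost is at least

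$$\sum_{i=\lceil b\rceil}^q\frac b{2i}\ge\frac b2\ln\frac q{\lceil b\rceil}\ge\frac b2\ln(\alpha q).\qquad∎$$

### 5.2. The dynamics.

It remains to show that the clock advances slowly. Call a state *$j$-sealed* if all players of stages above $j$ are at home and the whole clock is on $A_1,\dots,A_j$. Call it *$j$-quiet* if these requirements fail for at most a $2\alpha$ fraction of each group. Note that a $j$-sealed state is also $(j+1)$-sealed.

**Lemma 12.** *In a $j$-quiet state, let $x$ be the load of $A_j$.*

(a) *Every clock player can pay less than $1$, and all its best responses are among $A_1,\dots,A_j$.*

(b) *If $x+1\le41.5q$, home is the unique best response of every player in a stage above $j$.*

(c) *Facility $A_j$ is a best response of relay $i$ of stage $j$ only if $i\le x-41q+2$.*

*Proof.* For $h>j$, the loads of $A_h$ and $C_h$ are at most $2\alpha\cdot45q=90\alpha q$. Using either costs at least $1/(91\alpha q)>40b/q$.

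Some facility among $A_1,\dots,A_j$ holds at least $20q/L$ clock players. A clock player can use it for at most $(L-1)/q+L/(20q)<2b/q<1$. This proves (a).

For (b), fix $h>j$. The load of $B_h$ is at least $4q(1-2\alpha)$, so using it costs at most

$$\frac{b(1+4\alpha)}{4q}=\frac b{4q}+\frac1{4000q}<\frac b{2q}.$$

Thus $B_h$ is cheaper than $A_h$, than $C_h$, and than every private fuel edge. The load of $A_{h-1}$ is at most $41.5q-1$, by hypothesis if $h=j+1$ and by the bound $90\alpha q$ otherwise. A ballast player would therefore pay there at least

$$w+\frac1{41.5q}=\frac b{4q}+\frac1{3486q},$$

which is more than on $B_h$. Finally, a relay pays at most $1/(41q)$ at home, which is less than on $A_h$.

For (c), the relay pays at least $1/(x+1)$ on $A_j$, and this must be at most $1/(41q+i-1)$. ∎

**Lemma 13.** *Starting from a $j$-sealed state with $j<L$, every sequence of best responses keeps the state $(j+1)$-sealed.*

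*Proof.* We show that $A_{j+1},\dots,A_L$ remain empty and that all stages above $j+1$ remain at home. This holds initially. While it holds, the state is $(j+1)$-sealed and $A_{j+1}$ is empty, so Lemma 12(b) keeps the stages above $j+1$ at home. The only other players with access to the listed facilities are the clock and the fuel and relays of stage $j+1$. Each has an option costing less than $1$, whereas an empty facility costs at least $1$. ∎

Consider a campaign that starts in an $f$-sealed state, where $f+2<L$, and let $j\in\{f+1,f+2\}$. Call the campaign *$j$-regular* if the following hold throughout it.

1. At most a $2\alpha$ fraction of each group are followers.
2. At least $10\alpha q$ clock players are advised to use a facility other than $A_j$ and either are followers or have not yet moved.

**Lemma 14.** *A $j$-regular campaign ends in a $j$-quiet state in which at most $2\alpha q$ relays of stage $j$ are away from home.*

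*Proof.* We maintain the following invariant for the nonfollowers: those in stages above $j$ and those among the relays of stage $j$ are at home, and those in the clock are on $A_1,\dots,A_j$. It holds initially because $j>f$.

While the invariant holds, the state is $j$-quiet. Counting the clock, fuel, relays, and ballast in turn, the load of $A_j$ is at most

$$(40q-10\alpha q)+q+2\alpha q+6\alpha q\le41q-2.$$

By the three parts of Lemma 12, any best response preserves the invariant. So does a move that follows the advertisement, since the mover is then a follower. ∎

During the pause the clock is free to gather on $A_j$, while former followers still linger in higher stages. The next lemma shows that they return home before many relays have moved.

**Lemma 15.** *Let $j<L$. Suppose that a pause starts in a $j$-quiet state with at most $2\alpha q$ relays of stage $j$ away from home. With probability at least $1-70\alpha$, it ends in a $(j+1)$-sealed equilibrium.*

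*Proof.* Let $\tau=\lceil2n\ln n\rceil$. If equilibrium is reached before step $\tau$, we keep choosing players, which changes nothing.

Among the relays of stage $j$ and the ballast of stage $j+1$, let $a_t$ count the players who started away from home and have not been chosen in the first $t$ steps. Then $a_0\le8\alpha q$ and $\mathbf E[a_t]=(1-1/n)^ta_0$. Let $z_t$ count the distinct relays of stage $j$ who have moved to or stayed on $A_j$ at one of their turns in these steps. Define

$$Z_t=\max_{u\le t}(z_u+a_u),$$

and let $\sigma$ be the first time at which $Z_t>q/4$, with $\sigma=\infty$ if there is none.

We claim that through time $\sigma$, every player already chosen from a stage above $j$ is at home, and every clock player already chosen is on $A_1,\dots,A_j$. Suppose this holds at time $t<\sigma$. Then the state is still $j$-quiet, and the load of $A_j$ is at most

$$41q+z_t+a_t\le41.25q.\tag{5.1}$$

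Lemma 12(a) and (b) now give the claim at time $t+1$.

Next fix $t<\sigma$. By (5.1) and Lemma 12(c), every relay counted in $z_t$ has index at most $Z_t+2$, as does every relay that could choose $A_j$ at the next step. The quantity $Z_t$ grows by at most one per step. It grows only if $Z_t=z_t+a_t$ and an uncounted relay chooses $A_j$. In that case there are at most $Z_t+2-z_t=a_t+2$ candidates. For large $n$, it follows that

$$\mathbf E[Z_{\min\{\sigma,\tau\}}]\le a_0+\sum_{t<\tau}\frac{\mathbf E[a_t]+2}n\le2a_0+\frac{2\tau}n\le17\alpha q.$$

Markov's inequality gives $\mathbf{Pr}[\sigma\le\tau]\le68\alpha$. The probability that some player is not chosen by time $\tau$ is at most $1/n\le\alpha$. If neither event occurs, the state at time $\tau$ is $j$-sealed, and Lemma 13 applies. ∎

*Proof of Theorem 10.* Run best-response dynamics from any $1$-sealed state. By Lemma 13, it ends in a $2$-sealed equilibrium, which we take as the initial state.

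We check that, except with probability $o(1)$, every campaign starting in an $f$-sealed state with $f+2<L$ is $j$-regular for some $j\in\{f+1,f+2\}$. Each clock player is advised to use at most one of $A_{f+1}$ and $A_{f+2}$.

In the advertising setting, Lemma 18 shows that with probability $1-o(1)$, at most a $2\alpha$ fraction of every group is receptive and at least $20\alpha q$ clock players are. For any advertisement, choose $j$ so that at least half of the receptive clock players are advised away from $A_j$. Both conditions then hold.

In the learning setting, choose $j$ so that at least $20q$ clock players are advised away from $A_j$. Fix a time in the phase and condition on the sequence of movers. Each player that has moved is a follower independently with probability $\alpha$. By Lemma 18, each condition fails for a given group with probability $\exp(-\Omega(\alpha q))$. Since $\alpha q\ge n^{\delta/2}$, a union bound over groups, campaigns, and polynomially many steps proves the assertion.

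We now apply Lemmas 14 and 15 to the campaigns in turn. Except with probability

$$o(1)+70\alpha K\le o(1)+70\alpha b/3<0.1,$$

the equilibrium after campaign $k$ is $(3k+2)$-sealed for every $k\le K$. Since $3K+2<L$, none of these equilibria has a clock player on $A_L$. By Lemma 11, the ratio of each one's cost to $\mathbf{OPT}$ is at least

$$\frac{b\ln(\alpha q)}{4L}=\Omega\left(\frac{\delta\log n}{\alpha K}\right).\qquad∎$$

## 6. Discussion and conclusions.

The guarantee for advertising has three parts. The term $\log n$ comes from the quality of the equilibria themselves, and $1/\alpha$ from the size of the audience. The product $(\log n)/\alpha$ comes from potential left over after the first campaign, and it is the only part that repetition reduces. Neither better advice nor a longer campaign can replace the alternation of advice with selfish play.

Several questions remain. Our reminders use either one complete round of responses or a random order. We do not know whether the additive bound survives if some players may respond many times before others respond once. Our lower bound uses directed edges, and the tradeoff for undirected networks is open. Finally, as in [4], we do not bound the time that selfish play needs to reach an exact equilibrium, although all our upper bounds also hold for pauses that end earlier.

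## Appendix A. Useful lemmas.

**Lemma 16.** (a) *If $X$ has distribution $Bi(k,\alpha)$, then*

$$\mathbf E\left[\frac1{X+1}\right]\le\frac1{\alpha(k+1)}\qquad\text{and}\qquad\mathbf E\left[\frac{k-X}{X+1}\right]\le\frac1\alpha-1.$$

(b) *Suppose that $k-1$ of $n$ items are marked and that $X$ counts the marked items in a uniformly random set of size $v$. Then*

$$\mathbf E\left[\frac1{X+1}\right]\le\frac{n+1}{k(v+1)}.$$

*Proof.* For (a), as in [4, Lemma 2], the identity $\binom kx/(x+1)=\binom{k+1}{x+1}/(k+1)$ shows that the first expectation equals $(1-(1-\alpha)^{k+1})/(\alpha(k+1))$. The second bound follows from $(k-X)/(X+1)=(k+1)/(X+1)-1$.

For (b), the same identity and Vandermonde's formula give

$$\mathbf E\left[\frac1{X+1}\right]=\frac{\sum_{x\ge0}\binom k{x+1}\binom{n-k+1}{v-x}}{k\binom nv}\le\frac{\binom{n+1}{v+1}}{k\binom nv}=\frac{n+1}{k(v+1)}.\qquad∎$$

The next inequality is of a kind standard for congestion games [8, 14].

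**Lemma 17.** *Let $d$ be a polynomial of degree at most $p$ with nonnegative coefficients, let $\epsilon>0$, and put $\Lambda=(1+2^p/\epsilon)^p$. For all integers $x,y\ge0$,*

$$y\,d(x+1)\le\Lambda y\,d(y)+\epsilon x\,d(x).$$

*Proof.* Assume $y\ge1$. If $y\le\epsilon x/2^p$, then $x\ge1$ and $d(x+1)\le2^pd(x)$, so the second term suffices. Otherwise $x+1\le(1+2^p/\epsilon)y$, and the first term suffices. ∎

**Lemma 18** (Chernoff bounds). *If $X$ is binomial with mean $\mu$, then $\mathbf{Pr}[X>2\mu]\le\exp(-\mu/3)$ and $\mathbf{Pr}[X<\mu/2]\le\exp(-\mu/8)$.*
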